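\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\st}{\mathsf{s}}
\allowdisplaybreaks

\begin{document}

\title{Tight Convergence Bounds for AdaSAM: Arbitrary Learning Rates, Unbounded Gradients, and the Exact Cost of the Perturbation Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharpness-aware minimization (SAM) is often combined with an adaptive learning rate and momentum. For this combination, called AdaSAM, Sun et al.\ proved an $O(1/\sqrt{bT})$ rate after $T$ steps with batch size $b$. They require gradients bounded by $G$ and a learning rate below $\epsilon/(16L)$, where $\epsilon$ is the stabilizer and $L$ the smoothness constant. We prove a stronger bound for the same algorithm that holds for every learning rate, stabilizer and radius $\rho$, and allows unbounded gradients. On an explicit parameter range we match it from below, up to a factor $\min\{b,\log T\}$ in one term. In particular, with bounded gradients in dimension $d$, the error floor of the average squared gradient has exact order $G\min\{L^2\rho^2/\epsilon,\sqrt d\,L\rho\}$. For small $\epsilon$ it is linear in the radius, whereas the floor of plain SAM is quadratic. With unbounded gradients, a fixed radius makes the worst-case error grow like $\sqrt T$. Finally, we show that for large batches the best iterate beats the floor of the average: its radius term is $O(\rho^{4/3})$ uniformly in $\epsilon$.
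\end{abstract}

\section{Introduction}

Sharpness-aware minimization \cite{foret} trains a model with gradients taken at an adversarially perturbed point, in order to favor flat minima. In large-scale training, these gradients are commonly passed to an adaptive optimizer. Sun et al.\ \cite{sun} analyzed the version built on AMSGrad \cite{reddi} and named it AdaSAM. Write
\[
\cA_T=\frac1T\sum_{t=0}^{T-1}\EE\|\nabla f(x_t)\|^2 .
\]
Suppose the losses are $L$-smooth, the gradient variance is at most $\sigma^2$, all gradient entries are bounded by $G\ge2\epsilon$, and the initial gap is at most $\Delta$. For a learning rate $\gamma\le\epsilon/(16L)$, their Theorem~1 bounds $\cA_T$ by a quantity of order
\begin{equation}\label{eq:old}
\frac{G\Delta}{\gamma T}+\frac{G\gamma L\sigma^2}{b\epsilon^2}+\frac{GL^2\rho^2}{\epsilon}+\frac{dG^3}{\epsilon T}+\frac{\beta_1^2\gamma^2L^2dG^3}{\epsilon^3}.
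\end{equation}

This result has three limitations. The gradient bound excludes least squares. The learning rate is tied to $\epsilon$, which is tiny in practice. The radius term exceeds the floor $L^2\rho^2$ of plain SAM \cite{si} by the factor $G/\epsilon$, and the theorem does not tell us whether this loss is real.

We remove the first two restrictions and determine the true cost of the radius. Our contributions are the following.
\begin{itemize}
\item Theorem~\ref{thm:up} bounds $\cA_T$ for all $\gamma,\epsilon,\rho,b,T$. It covers every finite sum of smooth nonnegative losses and stays finite as $\epsilon\to0$. With bounded gradients it gives a dimension-free linear speedup for batch sizes up to order $T$.
\item Theorem~\ref{thm:low} gives a lower bound for each choice of hyperparameters in an explicit range, with arbitrary momentum parameters. It shows that our radius term is exact.
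\item Theorem~\ref{thm:best} shows that for large batches the best iterate has a smaller floor than the average. The factor $G/\epsilon$ becomes $\sqrt{G/\epsilon}$, and the $\epsilon$-free order $\rho$ becomes $\rho^{4/3}$.
\end{itemize}

\section{Preliminary and Related Work}

\subsection{Problem Setup}
We minimize $f(x)=\EE_\xi f_\xi(x)$ over $\mathbb R^d$, where $f^*=\inf f>-\infty$ and $f(x_0)-f^*\le\Delta$. A finite sum is the case in which $\xi$ is uniform on $\{1,\dots,N\}$. A mini-batch $B$ consists of $b$ independent samples, and $f_B$ is their average loss.

\paragraph{Notations} The norm $\|\cdot\|$ is Euclidean. Products, quotients, roots, absolute values and inequalities of vectors are entrywise. We write $\EE_t$ for expectation given the batches drawn before step $t$, and $\|X\|_{(p)}=(\EE|X|^p)^{1/p}$. The constant $C$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the momentum parameters $\beta_1,\beta_2$.

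\subsection{Related Work}

\paragraph{Sharpness-aware minimization}
SAM with scalar learning rates is analyzed in \cite{andr,si,oik,oik2}. At a fixed radius its stationarity floor has order $L^2\rho^2$ \cite{si,adly}, and it can be attracted to saddle points \cite{kim}. To our knowledge, \eqref{eq:old} is the best available bound for AdaSAM itself. The closest later result is LightSAM \cite{light}, which replaces the normalized perturbation by an adaptively scaled one. It reaches $O(T^{-1/4}\log T)$ in expected gradient norm on finite sums with affine variance, for any learning rate. Its coordinate-wise AdaGrad variant assumes a smoothness condition that forces the losses to be separable. Corollary~\ref{cor:speed}(b) covers such finite sums for unmodified AdaSAM, in the stronger squared norm, with no logarithm and no separability. Our constant, unlike theirs, can depend on $N$.

\paragraph{Adaptive optimizer}
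The nonconvex analyses of AMSGrad in \cite{chen,zhou,alac} assume bounded gradients. Some tail condition is needed, because heavy-tailed noise can make its scalar version arbitrarily slow \cite{yang}. Guarantees for Adam without bounded gradients appear in \cite{li,jin}, with a momentum parameter that depends on the accuracy or horizon. Our upper bound adapts the predictable surrogate denominator of \cite{ward} and the telescoping auxiliary function of \cite{wang}. Our lower bound uses three known ideas: functions that rise between consecutive iterates \cite{drori}, slowing an adaptive method by inflating its denominator \cite{yang,jin}, and the Brownian ratchet of statistical physics \cite{reimann}.

\paragraph{Momentum acceleration}
Sun et al.\ handle momentum through an extrapolated sequence, as do \cite{chen,zhou}. We unroll the momentum in the manner of \cite{defossez}; see also \cite{alac}.

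\section{Methodology}

We recall the algorithm, state the results, and outline the proofs. Complete proofs are in the Appendix.

\subsection{AdaSAM Algorithm}
Fix $\gamma,\epsilon>0$, $\rho\ge0$ and $\beta_1,\beta_2\in[0,1)$. Start with $m_{-1}=v_{-1}=0$ and $\hat v_{-1}=\epsilon^2$. At step $t$, AdaSAM \cite{sun} draws a fresh batch $B_t$ and computes
\begin{align}
s_t&=\nabla f_{B_t}(x_t),\qquad \delta_t=\rho s_t/\|s_t\|,\qquad g_t=\nabla f_{B_t}(x_t+\delta_t),\label{eq:sam}\\
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\nonumber\\
\hat v_t&=\max\{\hat v_{t-1},v_t\},\qquad x_{t+1}=x_t-\gamma m_t/\sqrt{\hat v_t}.\label{eq:ams}
\end{align}
We set $\delta_t=0$ if $s_t=0$, and call $x_t+\delta_t$ the \emph{probe}.

\subsection{Convergence Analysis}

\begin{assumption}[$L$-smooth]\label{a1}
Every $\nabla f_\xi$ is $L$-Lipschitz, and $\EE\nabla f_\xi=\nabla f$.
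\end{assumption}
\begin{assumption}[Variance]\label{a2}
For some $\sigma\in[0,\infty]$ and all $x$, $\EE\|\nabla f_\xi(x)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Gradient growth]\label{a3}
For some $G,H\ge0$ and all $x,\xi$, $\|\nabla f_\xi(x)\|_\infty\le G+\sqrt{H(f(x)-f^*)}$.
\end{assumption}

\begin{remark}
The setting of \cite{sun} is $H=0$ and $\sigma<\infty$. A nonnegative $L$-smooth function $F$ satisfies $\|\nabla F\|^2\le2LF$. Hence, for a finite sum with $\sigma<\infty$, Assumption~\ref{a3} follows from the other two, with $G=\sqrt N\sigma$ and $H=2L$. For a finite sum of nonnegative losses it follows from Assumption~\ref{a1} alone, with $G=\sqrt{2LNf^*}$ and $H=2LN$.
\end{remark}

The main idea is to track how much loss the algorithm can have available to descend. This is the initial gap plus whatever the noise, the discretization and the perturbation add along the way. Put $r=L\rho$, $G_0=\epsilon+G+\sqrt{HL}\,\rho$, $\gamma_\epsilon=(1-\beta_1)\epsilon/(16L)$, and
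\begin{gather}
R=\min\Big\{\frac{r^2}\epsilon,\sqrt d\,r\Big\},\qquad
D=\begin{cases}\min\{d,(\sigma^2/b+r^2)/\epsilon^2\},&\gamma\le\gamma_\epsilon,\\ d,&\gamma>\gamma_\epsilon,\end{cases}\label{eq:RD}\\
\cE=\Delta+T(\gamma^2LD+\gamma R)+\gamma DG_0+H\gamma^2D^2.\label{eq:E}
\end{gather}

\begin{theorem}\label{thm:up}
Under Assumptions~\ref{a1}--\ref{a3}, for all $\gamma,\epsilon>0$, $\rho\ge0$ and $b,T\ge1$, AdaSAM satisfies
\begin{equation}\label{eq:main}
\cA_T\le\frac{C\cE}{\gamma T}\Big(G_0+\sqrt{H(\cE+L\gamma^2d)}\Big).
\end{equation}
\end{theorem}

Let $D_0$ be the value of $D$ at $r=0$. Since $\epsilon\min\{d,r^2/\epsilon^2\}\le R$, we have
\begin{equation}\label{eq:D0}
\gamma LD\le\gamma LD_0+R.
\end{equation}
For $H=0$ and $\epsilon\le G$, the theorem therefore reads
\begin{equation}\label{eq:H0}
\cA_T\lesssim\frac{G\Delta}{\gamma T}+G\gamma LD_0+G\min\Big\{\frac{L^2\rho^2}{\epsilon},\sqrt d\,L\rho\Big\}+\frac{G^2D}{T}.
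\end{equation}
This implies \eqref{eq:old} up to a factor depending on $\beta_1,\beta_2$. For $\gamma\le\gamma_\epsilon$ the comparison is termwise. If $\gamma_\epsilon<\gamma\le\epsilon/(16L)$, then $\beta_1>0$ and the last term of \eqref{eq:old} is $\gtrsim dG^2$, the trivial bound.

\begin{corollary}[Mini-batch linear speedup and uniformity in $\epsilon$]\label{cor:speed}
Fix the problem constants and any $\gamma_0,\rho_0>0$.

(a) Fix $\epsilon$ and let $\sigma<\infty$. If $\gamma=\gamma_0\sqrt{b/T}\le\gamma_\epsilon$ and $\rho\le\rho_0(bT)^{-1/4}$, then $\cA_T=O(1/\sqrt{bT})$. For $H=0$ the constant is independent of $d$.

(b) If $\gamma=\gamma_0/\sqrt T$ and $\rho\le\rho_0/\sqrt T$, then $\cA_T=O(1/\sqrt T)$ uniformly in $\epsilon\in(0,1]$ and $b$, even if $\sigma=\infty$.
\end{corollary}
\begin{proof}
In (a) use $D\le(\sigma^2/b+r^2)/\epsilon^2$ and $R\le r^2/\epsilon$. In (b) use $D\le d$ and $R\le\sqrt d\,r$. In both cases $\cE$, $G_0$ and $\gamma$ stay bounded, so \eqref{eq:main} is $O(1/(\gamma T))$.
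\end{proof}

Part (a) needs $T$ of order $b$. With momentum, \eqref{eq:old} needs $T$ of order $d^2b^3$ to give the same dimension-free rate.

For the lower bound, put $\Lambda=\min\{b,4\log(2T)\}$. Let $\underline D=\min\{d/\Lambda,\sigma^2/(b\epsilon^2)\}$ if $\gamma\le\gamma_\epsilon$, and $\underline D=d$ otherwise. Set
\[
\underline\cE=\min\{\Delta+T(\gamma^2L\underline D+\gamma R),\ \gamma GT\}.
\]

\begin{theorem}\label{thm:low}
Let $d\ge2$, $0\le H\le L$, $\sigma^2\le dG^2$ and $\max\{\epsilon,\gamma L,R\}\le G\le\sqrt{L\Delta}$. For all $b,T\ge1$ there are an average $f$ of two losses and a point $x_0$ with the following properties. Assumptions~\ref{a1}--\ref{a3} hold with constants $CL,\sigma,CG,CH$, the initial gap is at most $C\Delta$, and
\[
\cA_T\ge\frac{\underline\cE}{C\gamma T}\Big(G+\sqrt{H\underline\cE}\Big).
\]
\end{theorem}

\begin{remark}
If $\underline\cE=\gamma GT$, the lower bound is already $\gtrsim G^2$. Otherwise $G^2\le L\Delta\le\gamma LGT$, and the term $\gamma DG_0$ in \eqref{eq:E} is $O(T\gamma^2LD)$. Suppose also that $H=0$ or $L\gamma^2d^2\le\underline\cE$. By \eqref{eq:D0}, the two theorems then differ only by constants and by the replacement of $D_0$ with $\underline D$. We always have $\underline D\le D_0\le\Lambda\underline D$, and $\underline D=D_0$ when $\gamma>\gamma_\epsilon$ or $\sigma^2/(b\epsilon^2)\le d/\Lambda$. Because the hard instance is $CL$-smooth, the threshold $\gamma_\epsilon$ is located only up to a constant factor.
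\end{remark}

\begin{corollary}[Cost of the radius]\label{cor:rad}
In the setting of Theorem~\ref{thm:low}, even with $\sigma=0$, the worst case satisfies
\[
\cA_T\gtrsim GR+R\sqrt{H\gamma RT}.
\]
For $H=0$, the floor as $\gamma\to0$ and $\gamma T\to\infty$ thus has exact order $G\min\{L^2\rho^2/\epsilon,\sqrt d\,L\rho\}$. For fixed $H,\gamma,\rho>0$, the worst case has exact order $\sqrt T$ as $T\to\infty$.
\end{corollary}
\begin{proof}
Use $\underline\cE\ge\gamma RT$. The upper bounds are \eqref{eq:H0} and \eqref{eq:main}.
\end{proof}

The hard instance depends on $T$ and has large gradients during only part of the run. The best iterate can do better.

\begin{theorem}\label{thm:best}
Let Assumptions~\ref{a1}--\ref{a3} hold with $H=0$ and $\sigma<\infty$, and let $\max\{\epsilon,L\rho\}\le G\le\gamma LT$. With $\Gamma=L\rho(L\rho+\sigma/\sqrt b)$,
\[
\EE\min_{t<T}\|\nabla f(x_t)\|^2\lesssim\frac{G\Delta}{\gamma T}+G\gamma LD_0+\min\Big\{\sqrt{G/\epsilon}\;\Gamma,\ (\sqrt d\,G\Gamma)^{2/3}\Big\}.
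\]
\end{theorem}

For $b\ge\sigma^2/(L\rho)^2$, the last term has order $\min\{\sqrt{G/\epsilon}\,L^2\rho^2,(\sqrt d\,GL^2\rho^2)^{2/3}\}$. By Corollary~\ref{cor:rad}, no such bound holds for $\cA_T$.

\subsection{Proof Sketch}
The upper bound starts from one pathwise descent inequality. The difficulty is the correlation between the noise and $\hat v_t$. When $D=d$, we compare $\sqrt{\hat v_t}$ with a predictable surrogate that contains $|\nabla f(x_t)|$, and the errors telescope without any factor $1/\epsilon$. When $D<d$, we use that the vector of coordinate variances is Lipschitz in $\ell_1$. The correlation then telescopes over all coordinates at once, without any factor $d$.

For Theorem~\ref{thm:best}, we show that while the gradient is large, AdaSAM follows a smoothed worst-case loss more accurately than it follows $f$.

The lower bound first makes the algorithm climb to height $\underline\cE$. A short steep section then inflates one entry of $\hat v_t$, so that the descent along that coordinate takes order $T$ steps. The climb is driven by the perturbation, the step length or the noise, whichever dominates. In the first case, we construct a rising function on which every probe sees the same downhill gradient.

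\section{Conclusion}
We bounded the error of AdaSAM for arbitrary learning rates without a uniform gradient bound, and determined the exact cost of its perturbation radius. Three questions remain open: the factor $\Lambda$, the optimal dependence on $\beta_1$ and $\beta_2$, and whether Theorem~\ref{thm:best} is tight.

\appendices
\section{Proof of the Main Results}

Put $\tau=1/(1-\beta_1)$, $\kappa=(1-\beta_2)^{-1/2}$, $\omega_l=(1-\beta_1)\beta_1^l$ and $\sigma_b=\sigma/\sqrt b$. Let
\[
a_t=\sqrt{\hat v_t},\qquad u_t=m_t/a_t,\qquad U_n=\sum_{t<n}\|u_t\|^2,\qquad \langle x,y\rangle_t=\sum_j\frac{x_jy_j}{a_{t,j}},\qquad \|x\|_t^2=\langle x,x\rangle_t .
\]
The sequence $a_t$ is nondecreasing, $a_{-1}=\epsilon$, and $m_t=\sum_{s\le t}\omega_{t-s}g_s$. It follows from \eqref{eq:ams} that, for $s\le t$,
\begin{equation}\label{eq:basic}
|g_s|\le\kappa a_t,\qquad |u_t|\le\kappa,\qquad a_t\le\max\{\epsilon,|g_0|,\dots,|g_t|\}.
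\end{equation}

Both upper bounds follow from one statement about inexact gradients.

\begin{proposition}\label{prop}
Let $F\ge0$ be $2L$-smooth with $F(x_0)\le\Delta$. Run \eqref{eq:ams} with $g_t=h_t+\nu_t+e_t$, where $h_t=\nabla F(x_t)$, $\nu_t=\frac1b\sum_{\xi\in B_t}n_\xi(x_t)$, and $e_t$ is a function of $B_0,\dots,B_t$. Assume that for all $x,y$,
\[
\EE n_\xi(x)=0,\qquad \EE\|n_\xi(x)\|^2\le\sigma^2,\qquad \EE\|n_\xi(x)-n_\xi(y)\|^2\le4L^2\|x-y\|^2 .
\]
Assume also that $\|g_t\|_\infty$ and $\|h_t\|_\infty$ are at most $G_0+\sqrt{HF(x_t)}$ for some $G_0\ge\epsilon$. Suppose that, for some $r\ge0$, either (i) $\|e_t\|\le r$, or (ii) $H=0$ and $\EE_t\|e_t\|^2\le r^2$. Then $\frac1T\sum_{t<T}\EE\|h_t\|^2$ is at most the right side of \eqref{eq:main}, with $R,D,\cE$ given by \eqref{eq:RD}--\eqref{eq:E}.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:up}}
Take $F=f-f^*$, $n_\xi=\nabla f_\xi-\nabla f$ and $e_t=g_t-s_t$, so that $\|e_t\|\le L\rho$. Smoothness and $\|\nabla F\|^2\le2LF$ give $\sqrt{F(x_t+\delta_t)}\le\sqrt{F(x_t)}+\sqrt L\rho$. Assumption~\ref{a3} then gives the bounds on $g_t$ and $h_t$. Apply Proposition~\ref{prop}(i). \qed

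\subsection{Proof of Theorem~\ref{thm:best}}
For $\rho=0$ use \eqref{eq:H0}. Otherwise let $\lambda^2$ be the minimum in the statement, and note that $\lambda\ge L\rho$. We smooth the worst-case loss by a quadratic penalty, as in \cite{sinha}:
\[
F(x)=\max_{\|\delta\|\le\rho}\{f(x+\delta)-L\|\delta\|^2\}-f^* .
\]
The inner objective is $L$-strongly concave, and its $\delta$-gradient is $L$-Lipschitz in $x$. So the maximizer $\delta^*(x)$ is unique and $1$-Lipschitz. By Danskin's theorem $\nabla F(x)=\nabla f(x+\delta^*(x))$, which is $2L$-Lipschitz. Also $F\ge0$ and $F(x_0)\le\Delta+\|\nabla f(x_0)\|^2/(2L)\le2\Delta$.

Suppose $\|\nabla f(x_t)\|\ge4\lambda$. Then $h_t=\nabla F(x_t)$ satisfies $\|h_t\|\ge\frac34\|\nabla f(x_t)\|\ge3\lambda>2L\rho$. Thus the constraint is active and $\delta^*(x_t)=\rho h_t/\|h_t\|$. Consequently
\[
\|\delta_t-\delta^*(x_t)\|\le\frac{2\rho\|s_t-h_t\|}{\|h_t\|}\le\frac\rho\lambda\big(\|s_t-\nabla f(x_t)\|+L\rho\big).
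\]
Hence $e_t=g_t-\nabla f_{B_t}(x_t+\delta^*(x_t))$ satisfies $\EE_t\|e_t\|^2\le(\Gamma/\lambda)^2$.

Consider the run that follows AdaSAM until the first time $\|\nabla f(x_t)\|<4\lambda$, and from then on uses $\delta^*(x_t)$ in place of $\delta_t$. Proposition~\ref{prop}(ii) applies to it with gap $2\Delta$, $r=\Gamma/\lambda$, $G_0=G$ and $n_\xi(x)=\nabla f_\xi(x+\delta^*(x))-\nabla F(x)$. For this $r$, the definition of $\lambda$ gives $GR\le\lambda^2$. Using $G\le\gamma LT$ and \eqref{eq:D0}, we get
\[
\frac1T\sum_{t<T}\EE\|h_t\|^2\lesssim\frac{G\Delta}{\gamma T}+G\gamma LD_0+\lambda^2 .
\]
On every path, the original run satisfies $\min_{t<T}\|\nabla f(x_t)\|^2\le16\lambda^2+\frac2T\sum_{t<T}\|h_t\|^2$. \qed

\subsection{Proof of Proposition~\ref{prop}}
Rename $2L$ as $L$. This changes $\cE$ by at most a constant factor, and $\gamma\le\gamma_\epsilon$ becomes $8\tau L\gamma\le\epsilon$. Let $p=2$ in case (i) and $p=1$ in case (ii). Then
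\begin{equation}\label{eq:err}
\Big\|\sum_{t<T}\|e_t\|\Big\|_{(p)}\le Tr,\qquad \Big\|\sum_{t<T}\|e_t\|^2\Big\|_{(p)}\le Tr^2 .
\end{equation}
Write $F_n=F(x_n)$. By Lemma~\ref{lem:desc}, for every $n\le T$,
\begin{equation}\label{eq:desc}
F_n+\gamma\sum_{s\le t<n}\omega_{t-s}\langle h_s,g_s\rangle_t\le\Delta+\tau L\gamma^2U_n .
\end{equation}
We will construct a random variable $V\ge\max_{n\le T}F_n$ such that
\begin{equation}\label{eq:goal}
\gamma\sum_{t<T}\|h_t\|^2\lesssim V(G_0+\sqrt{HV}),\qquad \EE V\lesssim\cE,
\end{equation}
and, in case (i), $\EE V^2\lesssim\cE(\cE+L\gamma^2d)$. The proposition then follows from $\EE V^{3/2}\le(\EE V\,\EE V^2)^{1/2}$. Note that \eqref{eq:basic} gives $a_t\le G_0+\sqrt{HV}$. It also confines the iterates to a deterministic ball, so each $V$ below is bounded.

\emph{Case $D=d$.} Define the predictable vector $\tilde a_s=a_{s-1}+|h_s|/(2\kappa)$, so that $|h_s|/\tilde a_s\le2\kappa$. For $s\le t$ we have $|\tilde a_s-a_t|\le|h_s|/(2\kappa)+a_t-a_{s-1}$. By \eqref{eq:basic}, entrywise,
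\[
\frac{h_sg_s}{a_t}=\frac{h_sg_s}{\tilde a_s}+\frac{h_s}{\tilde a_s}\frac{g_s}{a_t}(\tilde a_s-a_t)
\ge\frac{h_s^2}{2\tilde a_s}+\frac{h_s\nu_s}{\tilde a_s}-\frac{|h_se_s|}{\tilde a_s}-2\kappa^2(a_t-a_{s-1}).
\]
Set
\[
P_s=\sum_j\frac{h_{s,j}^2}{\tilde a_{s,j}},\quad Y_s=\sum_j\frac{h_{s,j}\nu_{s,j}}{\tilde a_{s,j}},\quad Z=\sum_{s<T}\sum_j\frac{|h_{s,j}e_{s,j}|}{\tilde a_{s,j}},\quad V=\max_{n\le T}\Big\{F_n+\frac\gamma{2\tau}\sum_{s<n}P_s\Big\}.
\]
In $\sum_{s\le t<n}\omega_{t-s}(a_t-a_{s-1})$, each increment $a_i-a_{i-1}$ has weight at most $\sum_l(l+1)\omega_l=\tau$. Also $U_T\le\kappa^2dT$. Thus \eqref{eq:desc} gives
\[
V\lesssim\cE+\gamma\|a_{T-1}\|_{\ell_1}+\gamma Z+\gamma Y^*,\qquad Y^*=\max_{n\le T}\Big|\sum_{s<n}Y_s\Big| .
\]
We bound the three random terms in turn. First,
\[
\gamma\|a_{T-1}\|_{\ell_1}\le\gamma d(G_0+\sqrt{HV})\le\cE+\sqrt{\cE V}.
\]
Second, $Z\le2\kappa\sqrt d\sum_s\|e_s\|$ and $Z\le(\sum_sP_s)^{1/2}(\sum_s\|e_s\|^2/\epsilon)^{1/2}$. Use \eqref{eq:err} with the estimate that corresponds to the minimum in $R$. This gives $\|\gamma Z\|_{(p)}\lesssim\cE+(\cE\|V\|_{(p)})^{1/2}$.

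Third, $|\nu_s|\le\kappa a_s+|h_s|+|e_s|\le\kappa(a_s-a_{s-1})+2\kappa\tilde a_s+|e_s|$, and $\|h_s\|_{\ell_1}^2\le2dLV$. Therefore
\[
\gamma\Big(\sum_{s<T}Y_s^2\Big)^{1/2}\le2\kappa^2\gamma\|a_{T-1}\|_{\ell_1}+2\kappa\gamma\sqrt{2dLTV}+\gamma Z\lesssim\cE+\sqrt{\cE V}+\gamma Z .
\]
The $Y_s$ are martingale differences, so the Burkholder--Davis--Gundy inequality gives $\|Y^*\|_{(p)}\lesssim\|(\sum_sY_s^2)^{1/2}\|_{(p)}$.

Altogether $\|V\|_{(p)}\lesssim\cE+(\cE\|V\|_{(p)})^{1/2}$, and so $\|V\|_{(p)}\lesssim\cE$. The first inequality in \eqref{eq:goal} follows from $\tilde a_s\le2(G_0+\sqrt{HV})$.

\emph{Case $D<d$.} Here $8\tau L\gamma\le\epsilon$, $D=(\sigma_b^2+r^2)/\epsilon^2$ and $R=r^2/\epsilon$. In particular,
\begin{equation}\label{eq:small}
\gamma\sigma_b^2/\epsilon\le\cE,\qquad TL\gamma^2\sigma_b^2/\epsilon^2\le\cE .
\end{equation}
Let $Z_s=\min\{\kappa^2d,\,2\|\nu_s+e_s\|^2/\epsilon^2\}$ and $Z=\sum_{s<T}Z_s$. Since $\EE_sZ_s\le4D$,
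\begin{equation}\label{eq:Z}
\EE Z\le4DT,\qquad \EE Z^2\le4DT(\kappa^2d+8DT).
\end{equation}
Define
\[
S_n=\sum_{s\le t<n}\omega_{t-s}\|h_s\|_t^2,\quad X_n=\sum_{s\le t<n}\omega_{t-s}\langle h_s,\nu_s\rangle_t,\quad V=\Delta+L\gamma^2Z+\max_{n\le T}\Big\{F_n+\frac\gamma2S_n\Big\}.
\]
The terms of $S_T$ with $s=t$ give the first inequality in \eqref{eq:goal}.

For $s\le t$ we have $\|g_s/a_t\|^2\le2\|h_s\|_t^2/\epsilon+Z_s$. By Jensen's inequality, $U_n\le2S_n/\epsilon+Z$. Insert this and $|\langle h_s,e_s\rangle_t|\le\frac14\|h_s\|_t^2+\|e_s\|^2/\epsilon$ into \eqref{eq:desc}:
\begin{equation}\label{eq:II}
F_n+\frac\gamma2S_n\le\Delta+\frac\gamma\epsilon\sum_{s<T}\|e_s\|^2+\tau L\gamma^2Z+\gamma|X_n| .
\end{equation}
Next, let $S'=\sum_{s<T}\|h_s\|_{s-1}^2$. From $\|h_s-h_{s-1}\|\le L\gamma\|u_{s-1}\|$ we get $S'\le2L\Delta/\epsilon+2\tau S_T+2L^2\gamma^2U_T/\epsilon$. Hence
\begin{equation}\label{eq:US}
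L\gamma^2U_T\le V,\qquad \gamma S'\lesssim V .
\end{equation}
Lemma~\ref{lem:noise} bounds $\max_n|X_n|$ using \eqref{eq:small} and \eqref{eq:US}. Together with \eqref{eq:err} and \eqref{eq:II}, it yields
\[
\|V\|_{(p)}\lesssim\cE+L\gamma^2\|Z\|_{(p)}+\cE^{1/2}\|V\|_{(p)}^{1/2}+\cE^{1/4}\|V\|_{(p)}^{3/4}.
\]
By Young's inequality, $\|V\|_{(p)}\lesssim\cE+L\gamma^2\|Z\|_{(p)}$. In case (i) the same argument is also valid with $p=1$. Now \eqref{eq:Z} gives the required moments of $V$. \qed

\subsection{Proof of Theorem~\ref{thm:low}}
Let $A=10^4$. We choose small constants $c_1,c_2,c_3$ and a large constant $K$, in this order, depending only on $\beta_1,\beta_2$. Put $c_0=c_1/(2\tau)$. In this proof and in Lemma~\ref{lem:climb}, hidden constants do not depend on $c_3$ or $K$. Let $\st$ be the function with $\st(0)=0$ and $\st'(u)=(2-|4u-2|)_+$. It rises from $0$ to $1$ on $[0,1]$. Define
\[
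E=\min\Big\{\Delta+T\Big(\frac{\gamma^2L\underline D}{36A}+\gamma R\Big),\gamma GT\Big\}\asymp\underline\cE,\qquad M=G+\sqrt{HE},\qquad \lambda^2=\frac{ME}{\gamma T}.
\]
We must bound $\cA_T$ below by a constant multiple of $\lambda^2$.

If $\gamma LT\le KG$, then $\lambda^2\le(1+\sqrt K)G^2$. Take both losses equal to $\ell G\sin(x^{(1)}/\ell)$, where $\ell=\kappa KG/L$ and $x^{(j)}$ is the $j$th coordinate, and start at $0$. The gap is at most $\kappa K\Delta$. By \eqref{eq:basic}, $|x^{(1)}_t|\le\ell$ throughout, so $\cA_T\ge G^2\cos^21$. From now on assume $\gamma LT>KG$. Then $T>K$, $E\ge G^2/L$ and $M\le2\sqrt{LE}$.

\emph{Step 1: scales.} Let $d_0=\lfloor d/2\rfloor$. Define a slope $\mu>0$ and a speed $\sv$ by
\[
\sv=\gamma\min\{\mu/\epsilon,\sqrt{d_0}\},\qquad \mu\sv T=E .
\]
The product $\mu\sv$ increases with $\mu$, and $\gamma R\le\mu\sv\le\gamma G$. Using also $\epsilon\le G$, we obtain
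\begin{equation}\label{eq:order}
L\rho\le\mu\le G,\qquad \mu\le\lambda\le M .
\end{equation}
Let $X=\gamma T\min\{1,\mu/\epsilon\}\le\sv T$. Whether $\mu<\epsilon$ or $\mu\ge\epsilon$, we have $X^2\ge\gamma TE/G\ge KE/L$. Thus
\begin{equation}\label{eq:X}
\max\{\rho,\gamma\}\le M/L\le2X/\sqrt K .
\end{equation}
Put $k=\min\{d_0,\lceil\mu^2/\epsilon^2\rceil\}$ and $\mu_1=\mu/\sqrt k$, so that $\sv=\gamma\mu/\max\{\epsilon,\mu_1\}$. We use the orthonormal coordinates
\[
y=k^{-1/2}\sum_{j\le k}x^{(j)},\qquad w=d_0^{-1/2}\sum_{d_0<j\le2d_0}x^{(j)} .
\]

\emph{Step 2: the climb.} Let $Y=c_2\sv T$, so that $\mu Y=c_2E$. Lemma~\ref{lem:climb} provides a function $\Psi(y,w)$, a number $\varsigma\in[0,\sigma_b]$, and a start $x_0$ with equal first $k$ coordinates and $y_0\le9Y/8$, with these properties.
\begin{itemize}
\item[(P1)] $\|\nabla\Psi\|\lesssim\mu$, $\Psi$ is $O(L)$-smooth, and $\partial_y\Psi=-\mu$ whenever $y\ge Y$.
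\item[(P2)] $\Psi(y_0,w_0)\lesssim K\Delta$. For some $0\le\Delta_0\lesssim\min\{\Delta,E/K\}$, we have $\Psi(2Y,0)\le\Delta_0$ and $\Psi\ge\mu\min\{y_+,2Y-y\}-\Delta_0$.
\item[(P3)] Run AdaSAM on the two equally likely losses $\Psi\pm\varsigma\sqrt b\,w$. With probability $\gtrsim1$, the first time $t_0$ with $y_{t_0}\ge9Y/8$ is at most $T/2$.
\end{itemize}

\emph{Step 3: the instance.} Let $z=x^{(1)}-9Y/(8\sqrt k)-\rho$. Define $q(z)=0$ for $z\le0$, and let $q'$ be continuous and piecewise linear with slopes in $\{0,\pm L\}$. Starting at $z=0$, it does the following:
\begin{itemize}
\item it rises to $c_3M$ and stays there for length $2\rho+\kappa\gamma$ (the upper plateau);
\item it falls to $c_3\lambda$ and stays there for length $c_3E/\lambda+2\rho+\kappa\tau\gamma$ (the lower plateau);
\item it falls to $0$, which it reaches at a point $z^+$, and stays there.
\end{itemize}
By \eqref{eq:order} and \eqref{eq:X}, $z^+\lesssim(c_3+K^{-1/2})\sv T$ and $0\le q\lesssim c_3E$. So we may assume $q\le\mu Y/4$ and $\Delta_0\le\mu Y/16$.

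Let $\chi(y)=\st(4y/Y-2)-\st(4y/Y-5)$. It is supported on $[Y/2,3Y/2]$ and equals $1$ on $[3Y/4,5Y/4]$. Let $\Phi(0)=0$ and $\Phi'(y)=\min\{\mu,L(y-2Y)_+\}$. The objective and its two losses are
\[
f=\Psi(y,w)+\Phi(y)-\chi(y)q(z),\qquad f_\pm=f\pm\varsigma\sqrt b\,w .
\]
By (P2), $f\ge3\mu Y/16$ on the support of $\chi$, and $f\ge-\Delta_0-\mu^2/(2L)$ everywhere. Since $\mu^2\le L\Delta$, the initial gap is $O(K\Delta)$. Also $f^*\le\Delta_0$, so $f-f^*\gtrsim E$ on the support of $\chi$.

The gradient of $f$ is $O(M)$ on that support and $O(\mu)$ elsewhere. The noise has variance $b\varsigma^2\le\sigma^2$ and entries at most $\sigma/\sqrt{d_0}\le2G$. This gives Assumptions~\ref{a2} and~\ref{a3}. The second derivatives of $\chi q$ are $O(\mu/Y+M/Y+L)$, which is $O(L)$ by \eqref{eq:X}. This gives Assumption~\ref{a1}.

\emph{Step 4: the descent.} Before time $t_0$, all iterates and probes have $z\le0$ and $y\le2Y$, so the run is the one in (P3). Work on the event $t_0\le T/2$. Up to $t_0$, the first $k$ coordinates evolve identically and see gradients $O(\mu_1)$. Hence $-\rho\le z_{t_0}\le\kappa\gamma-\rho$ and $m_{t_0-1,j}\le0$ for $j\le k$.

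Consider times $t_0\le t\le t_0+c_3T$, for as long as $z_t\le z^+$. We claim that iterates and probes have $y\in[Y,5Y/4]$. While this holds, $g_{t,j}=-\mu_1$ for $2\le j\le k$, and
\begin{equation}\label{eq:step}
-g_{t,1}=\mu_1+q'(z_t+\delta_{t,1}),\qquad z_{t+1}-z_t\ge\frac{\gamma|g_{t,1}|}{\tau a_{t,1}} .
\end{equation}
So the first $k$ coordinates increase, and coordinates $2,\dots,k$ add $O(\sv)$ to $y$ per step. Therefore
\[
0\le y_t-9Y/8\lesssim\sv+c_3\sv T+z^++\rho .
\]
For small $c_3$ and large $K$, both $y_t-9Y/8$ and $\rho$ are at most $Y/16$. The claim follows by induction.

Let $z^-\lesssim M/L$ be the point at distance $\rho$ past the left end of the lower plateau. Let $t_1$ be the first time with $z_t\ge z^-$. Put $\alpha=\epsilon+\mu$, and split the times $t_0\le t<t_1$ into two stages.

While $z_t\le2\alpha/L$, we have $a_{t,1}\lesssim\alpha$ by \eqref{eq:basic}, and $|g_{t,1}|\ge\mu_1$. By \eqref{eq:step}, this stage lasts $O(1+\alpha^2/(\gamma L\mu_1))$ steps. If $\mu\ge\epsilon$, then $\alpha^2/\mu_1\lesssim\mu\sv/\gamma\le G$. If $\mu<\epsilon$, then $k=1$ and $\alpha^2/\mu_1\le4\epsilon\gamma T/X$. In both cases \eqref{eq:X} bounds the duration by $O(T/\sqrt K)$.

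While $2\alpha/L<z_t<z^-$, we have $|g_{t,1}|\ge\min\{Lz_t/2,c_3\lambda\}$ and $a_{t,1}\lesssim\min\{Lz_t,M\}$. Each step is therefore $\gtrsim c_3\gamma\lambda/M$, and this stage lasts $O(1+M^2/(c_3\gamma L\lambda))$ steps. By \eqref{eq:X},
\[
\Big(\frac{M^2}{\gamma L\lambda T}\Big)^2=\frac{M^2}{LE}\cdot\frac M{\gamma LT}\le\frac8{\sqrt K}.
\]
Hence $t_1\le t_0+c_3T/2$ for large $K$.

Steps in $z$ are at most $\kappa\gamma$, so some probe up to time $t_1$ lies on the upper plateau. Thus $a_{t,1}\ge c_3M/\kappa$ for $t\ge t_1$. While the probes stay on the lower plateau, $|m_{t_1+i,1}|\le2\lambda+\beta_1^{i+1}|m_{t_1-1,1}|$. Using \eqref{eq:basic},
\[
0\le z_{t_1+n}-z^-\le\kappa\tau\gamma+\frac{2\kappa\gamma\lambda n}{c_3M}.
\]
For $n\le c_3^2T/(2\kappa)$ the last term is at most $c_3E/\lambda$, and $t_1+n\le t_0+c_3T<T$. By induction, these iterates and their probes all lie on the lower plateau, where $\|\nabla f\|\ge c_3\lambda$. With (P3), we conclude that $\cA_T\gtrsim c_3^4\lambda^2$. \qed

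\subsection{Technical Lemmas}

\begin{lemma}\label{lem:desc}
If $F$ is $L$-smooth and $F(x_0)\le\Delta$, then \eqref{eq:desc} holds on every path.
\end{lemma}
\begin{proof}
Unrolling the momentum gives, entrywise,
\[
h_tm_t=\sum_{s\le t}\omega_{t-s}h_sg_s+\sum_{i<t}\beta_1^{t-i}(h_{i+1}-h_i)m_i .
\]
Since $a_t\ge a_i$, we have $|\langle h_{i+1}-h_i,m_i\rangle_t|\le L\gamma\|u_i\|^2$. Substitute into $F_{t+1}\le F_t-\gamma\langle h_t,m_t\rangle_t+\frac12L\gamma^2\|u_t\|^2$, sum over $t<n$, and use $\frac12+\beta_1\tau\le\tau$.
\end{proof}

\begin{lemma}\label{lem:noise}
In the case $D<d$ of the proof of Proposition~\ref{prop}, for $p\in\{1,2\}$,
\[
\gamma\Big\|\max_{n\le T}|X_n|\Big\|_{(p)}\lesssim\cE^{1/2}\|V\|_{(p)}^{1/2}+\cE^{1/4}\|V\|_{(p)}^{3/4}.
\]
\end{lemma}
\begin{proof}
We have $X_n=\sum_l\omega_l\sum_{s<n-l}\langle h_s,\nu_s\rangle_{s+l}$ and $\sum_l\omega_l\sqrt{l+1}\lesssim1$. So fix $l$ and put $I_s=\langle h_s,\nu_s\rangle_{s+l}$ for $s<T-l$. It suffices to bound the maximal partial sum of the $I_s$ with an extra factor $\sqrt{l+1}$.

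\emph{Centered part.} Along each residue class modulo $l+1$, the variables $I_s-\EE_sI_s$ are martingale differences. Moreover $\EE_sI_s^2\le\sigma_b^2\|h_s\|_{s-1}^2/\epsilon$. Apply Doob's $L^2$ inequality in each class and Cauchy--Schwarz over the classes. With \eqref{eq:small} and \eqref{eq:US},
\[
\gamma\Big\|\max_n\Big|\sum_{s<n}(I_s-\EE_sI_s)\Big|\Big\|_{(2)}\le2\gamma\sqrt{(l+1)\sigma_b^2\,\EE S'/\epsilon}\lesssim\sqrt{(l+1)\cE\,\EE V}.
\]

\emph{Conditional means.} Let $\pi(x)=\EE[n_\xi(x)^2]/b\in\mathbb R^d$. Then $\|\pi(x)\|_{\ell_1}\le\sigma_b^2$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:pi}
\|\pi(x)-\pi(y)\|_{\ell_1}\le\frac1b\EE\big[\|n_\xi(x)-n_\xi(y)\|\,\|n_\xi(x)+n_\xi(y)\|\big]\le2\sigma_bL\|x-y\| .
\end{equation}
Put $\theta_s=1/a_{s-1}-1/a_{s+l}\ge0$ and $Q_s=\sum_j\pi_j(x_s)\theta_{s,j}$. Since $\EE_s\nu_s=0$ and $\theta_s^2\le\theta_s/a_{s-1}$,
\[
|\EE_sI_s|=\Big|\sum_jh_{s,j}\EE_s[\nu_{s,j}\theta_{s,j}]\Big|\le\|h_s\|_{s-1}\sqrt{\EE_sQ_s}.
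\]
Thus $\sum_s|\EE_sI_s|\le(S'\bar Q)^{1/2}$, where $\bar Q=\sum_s\EE_sQ_s$.

Within a residue class the $\theta_s$ telescope. Sum by parts in each class, and use \eqref{eq:pi}, \eqref{eq:small} and \eqref{eq:US}:
\[
\gamma\sum_sQ_s\le\frac{(l+1)\gamma}\epsilon\Big(\sigma_b^2+2\sigma_bL\gamma\sum_{t<T}\|u_t\|\Big)\le(l+1)\big(\cE+2\sqrt{\cE V}\big).
\]
Next, $\|\bar Q\|_{(p)}\le p\|\sum_sQ_s\|_{(p)}$. For $p=1$ this is an equality. For $p=2$ it follows from
\[
\EE\bar Q^2\le2\,\EE\sum_sQ_s\sum_{i\le s}\EE_iQ_i\le2\,\EE\Big[\bar Q\sum_sQ_s\Big].
\]
Combining these bounds by Cauchy--Schwarz gives
\[
\gamma\Big\|\sum_s|\EE_sI_s|\Big\|_{(p)}\lesssim\sqrt{l+1}\,\|V\|_{(p)}^{1/2}\Big(\cE+\sqrt{\cE\|V\|_{(p)}}\Big)^{1/2},
\]
which completes the proof.
\end{proof}

\begin{lemma}\label{lem:climb}
In the setting of Steps 1--2 of the proof of Theorem~\ref{thm:low}, there are $\Psi$, $\varsigma$ and $x_0$ satisfying (P1)--(P3).
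\end{lemma}
\begin{proof}
If $E\le K\Delta$, take $\Psi=\mu(2Y-y)$, $y_0=9Y/8$ and $\varsigma=\Delta_0=0$. So assume $E>K\Delta$.

Each of the three constructions below has a length scale $\ell$ with $\mu/\ell\lesssim L$ and $\mu\ell\le\Delta<E/K$. Each starts at $w_0=0$ and $y_0\in[0,\ell]$, with equal coordinates within each block. Its formula shows that (P1) holds and that
\[
\Psi=-\mu y+2\mu\min\{y_+,Y\}+O(\mu\ell),
\]
which gives (P2). It remains to check (P3). With $n=\lfloor Y/(4\ell)\rfloor-1$, define the staircases
\[
J(u)=8\sum_{i=1}^n\st(u-4i),\qquad \tilde J(u)=8\sum_{i=1}^n\st\big(2(u-4i)+\tfrac32\big).
\]
Both equal $2\min\{u_+,Y/\ell\}+O(1)$.

Suppose that every $g_t$ equals $(-\mu,0)$ in the coordinates $(y,w)$. Then $w_t=0$ and $y_t=y_0+y_t^\circ$, where $y_t^\circ$ is independent of $y_0$ and has increments $\ell_t\in[\sv/\tau,\kappa\sv]$. We call this the \emph{free path}. It satisfies (P3) when $c_2$ is small.

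\emph{Case 1: $L\rho\ge c_0\mu$ (the perturbation drives the climb).} Let $\varsigma=0$ and $\ell=\rho/\sqrt2$, so that $\mu\ell\le G^2/L\le\Delta$. With $\vartheta(w)=1-\st(|w|)$, set $\Psi=\mu\ell\,\psi(y/\ell,w/\ell)$, where
\[
\psi(y,w)=-y+\vartheta(w)\big(J(y+w)-w\big)+(1-\vartheta(w))\tilde J(y).
\]
Then
\[
\nabla\psi(y,0)=(J'(y)-1)(1,1),\qquad \nabla\psi(y,\pm1)=(\tilde J'(y)-1,0).
\]
In these units, the probe from $(y,0)$ is $(y+1,1)$ if $J'(y)>1$, and $(y-1,-1)$ if $J'(y)<1$. Now $\tilde J'(y+1)\ne0$ forces $y-4i\in(-\frac74,-\frac54)$ for some $i\le n$, and there $J'(y)=0$. Likewise $\tilde J'(y-1)\ne0$ forces $y-4i\in(\frac14,\frac34)$, and there $J'(y)\ge8$. So the gradient of $\psi$ at the probe is $(-1,0)$ whenever $J'(y)\ne1$. The equation $J'=1$ has finitely many solutions. Choose $y_0\in[0,\ell]$ so that the free path avoids them. AdaSAM then follows the free path.

\emph{Case 2: $L\rho<c_0\mu$ and $L\sv\ge c_1\mu$ (the step length drives the climb).} Let $\varsigma=0$, $y_0=0$ and $\ell=\sv$, so that $\mu\ell\le\gamma G\le\Delta$. Set
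\[
\Psi=-\mu y+2\mu\sum_{t:\,y^\circ_{t+1}\le Y}\ell_t\,\st\big(2(y-y_t^\circ)/\ell_t\big).
\]
Since $\rho\le\sv/(2\tau)$, the slope is $-\mu$ both at $y_t^\circ$ and at the probe $y_t^\circ-\rho$. AdaSAM again follows the free path.

\emph{Case 3: $L\rho<c_0\mu$ and $L\sv<c_1\mu$ (the noise drives the climb).} Here $\Delta\le E/3$ and $\gamma RT\le2c_0E\le E/3$. Hence $\mu\sv\le\gamma^2L\underline D/(12A)$. If $\sv=\gamma\sqrt{d_0}$, this would give $\mu\le L\sv$, which is excluded. Therefore $\sv=\gamma\mu/\epsilon$, $\mu_1\le\epsilon$ and $\eta:=\gamma L/\epsilon<c_1$. In particular $\gamma\le\gamma_\epsilon$.

Take $\ell=\mu/L$, $y_0=0$ and $\varsigma=\mu\sqrt{A/\eta}$. Then $\mu\ell\le\Delta$ and $\varsigma^2\le\epsilon^2\underline D/12$, so
\begin{equation}\label{eq:vs}
\mu\le\varsigma\le\sigma_b,\qquad 2\varsigma\sqrt\Lambda\le\epsilon\sqrt{d_0}.
\end{equation}
Let $\varpi$ be the $4$-periodic function equal to $1-\st(u-1)+\st(u-3)$ on $[0,4]$. Set $\Psi=\mu\ell\,\psi(y/\ell,w/\ell)$, where
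\[
\psi(y,w)=-y+\varpi(w/A)J(y)+(1-\varpi(w/A))J(y-2).
\]
We have $-1\le\partial_y\psi\le15$ and $|\partial_w\psi|\le16/A$. Write $\bar y=y/\ell$, and call $\phi=w/(A\ell)$ the phase. For each integer $j$, the slope $\partial_y\psi$ is $-1$ on $\bar y\in[2j-1,2j]$ at every phase. There is also $\phi^{(j)}\in\{\frac12,\frac52\}$ such that the slope is $-1$ on all of $[2j-1,2j+2]$ when the phase is within $\frac12$ of $\phi^{(j)}$ modulo $4$.

\emph{Motion of $y$.} We have $\bar y_{t+1}=\bar y_t-\eta_t\bar m_t$, where $\eta_t\in[\eta/15,\eta]$ and $\bar m_t$ is the momentum average of $\partial_y\psi$ at the probes. After $i$ consecutive probes with slope $-1$, $\bar m_t\le-1+16\beta_1^i$. Choose $c_1$ so that $16\eta\tau\le\frac14$ and $\rho/\ell\le\frac18$.

Call $2j-\frac12$ the $j$th checkpoint. Once it has been reached, $\bar y$ never falls below $2j-\frac34$. Indeed, during an excursion below the checkpoint, induction shows that the probes lie in $[2j-1,2j]$ and the total retreat is at most $16\eta\sum_{i\ge0}\beta_1^i\le\frac14$.

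Put $n_1=\lceil A/\eta\rceil$ and $n_2=\lceil40/\eta\rceil$. Suppose checkpoint $j$ has been reached, and the phase of the probes then stays within $\frac12$ of $\phi^{(j)}$ for $n_2$ consecutive steps. Then checkpoint $j+1$ is reached by the end of these steps. Otherwise all these probes would have slope $-1$, and $\bar y$ would advance by at least $\frac{40}{15}-\frac14>\frac94$, a contradiction.

\emph{Motion of the phase.} Let $\zeta_t$ be $b^{-1/2}$ times the sum of the signs in $B_t$, and let $\bar\zeta_t$ be its momentum average. Both have fourth moment at most $3$. Let $\Omega$ be the event $\max_{t<T}|\zeta_t|\le\sqrt\Lambda$. It is certain if $\Lambda=b$. Otherwise Hoeffding's inequality gives it probability at least $1-1/(2T)$. On $\Omega$, \eqref{eq:basic} and \eqref{eq:vs} give $a_t=\epsilon$ on the $w$-block, so
\begin{equation}\label{eq:phase}
\big|\phi_{t+1}-\phi_t+\sqrt{\eta/A}\,\bar\zeta_t\big|\le16\eta/A^2 .
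\end{equation}

Divide time into blocks of length $n_1+n_2$. For a block starting at time $t$, let $j$ be the highest checkpoint reached so far, and let $W_i=\sqrt{\eta/A}\sum_{s=t}^{t+i-1}\zeta_s$. Call the block \emph{good} if:
\begin{itemize}
\item[(a)] $\phi_t-W_{n_1}$ is within $\frac18$ of $\phi^{(j)}$ modulo $4$;
\item[(b)] $|W_i-W_{n_1}|\le\frac18$ for $n_1\le i\le n_1+n_2$;
\item[(c)] $|\bar\zeta_s|\le\eta^{-1/3}$ for $t-1\le s<t+n_1+n_2$.
\end{itemize}
The variable $W_{n_1}$ is a scaled sum of $bn_1$ independent signs, with variance in $[1,2]$. Given the past, (a) holds if $W_{n_1}$ falls in a certain interval of length $\frac14$ inside $[-3,3]$. By the Berry--Esseen theorem, for small $c_1$ this has probability at least $4p_0$, where $p_0>0$ is absolute. Event (b) is independent of (a), and by Kolmogorov's inequality it fails with probability at most $64\cdot41/A\le\frac12$. Event (c) fails with probability at most $3(n_1+n_2+1)\eta^{4/3}$, which is at most $p_0$ for small $c_1$. So every block is good with probability at least $p_0$.

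Now use \eqref{eq:phase} and the identity $\bar\zeta_s=\zeta_s-\beta_1\tau(\bar\zeta_s-\bar\zeta_{s-1})$. On $\Omega$, in a good block and for small $c_1$,
\[
|\phi_{t+i}-\phi_t+W_i|\le16(A+42)/A^2+2\tau\eta^{1/6}\le\tfrac18 .
\]
The probe shifts the phase by at most another $\frac18$. During the last $n_2$ steps of the block, its phase is therefore within $\frac12$ of $\phi^{(j)}$. Thus each good block gains a checkpoint.

Since $\eta T=E/(\mu\ell)\ge K$, the first $T/2$ steps contain $n_3\gtrsim\eta T$ complete blocks. The expected number of good ones is at least $p_0n_3$. So at least $p_0n_3/2$ are good with probability at least $p_0/2$. Intersect this event with $\Omega$ and recall that $T>K$. With probability at least $p_0/4$, $y$ reaches $\ell(p_0n_3-\frac12)\gtrsim\sv T$ by time $T/2$. The constant here does not depend on $c_2$, so (P3) holds for small $c_2$.
\end{proof}

\end{document}
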